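# From a drift inequality for proximal Markov chains to approximate admissibility of least squares with non-convex penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study penalized least squares for the mean of a Gaussian vector. With a convex constraint and a convex penalty, this estimator is known to be admissible up to a universal constant: no competitor reduces its risk by more than a fixed factor at every parameter. The known proofs need the estimator to be Lipschitz, which excludes procedures such as best subset selection. We show that the penalty need not be convex. For every penalty that is bounded below, no competitor gains a factor larger than 64 at all points $\frac34x+\frac14x'$, where $x$ and $x'$ are values of the estimator. In particular, every such estimator is admissible up to the factor 64 on every convex set that contains its values. The proof builds a prior from a Markov chain that refits the estimator on its own synthetic data, and uses the Moreau envelope as a Lyapunov function. We also show that the factor cannot be smaller than $14/5$, and we extend the theorem to Lipschitz losses such as the logistic loss.

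## 1 Introduction

Denoising and fixed-design regression both reduce to estimating $\theta\in\mathbb R^d$ from
$$Y=\theta+Z,\qquad Z\sim\mathcal N(0,I_d).\tag{1}$$
Other noise levels follow by rescaling. The standard estimator is penalized least squares,
$$T(y)\in\operatorname*{arg\,min}_{x\in\mathbb R^d}\ \tfrac12\|y-x\|^2+g(x),\tag{2}$$
that is, a proximal map of $g$. Constraints are encoded by the value $g=+\infty$. The risk of an estimator $\delta$ is $R_\delta(\theta)=\mathbb E\|\delta(Y)-\theta\|^2$.

In general, $T$ is neither admissible nor minimax up to a constant. Chatterjee [3] asked whether least squares has any optimality property that holds on every closed convex set $\Theta$, and proved the following one. There is a universal $c>0$ such that
$$\text{for every estimator }\delta,\ \text{there is }\theta\in\Theta\text{ with }R_\delta(\theta)\ge c\,R_T(\theta).\tag{3}$$
Chen, Guntuboyina and Zhang [4] extended (3) to convex penalties, and placed the best constant between $6.05\times10^{-6}$ and $1/2$. Kur, Putterman and Rakhlin [9] gave a shorter proof for convex constraints, with a constant of order $10^{-3}$. They noted that their argument applies to $O(1)$-Lipschitz estimators.

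Many penalties in use are not convex. Examples are $\ell_0$ and rank penalties, AIC and BIC, and the penalty induced on fitted values by a neural network with weight decay. The map $T$ is then typically discontinuous. All three proofs above rely on its Lipschitz continuity, and those of [3, 4] also rely on the concavity of a localized Gaussian width. To our knowledge, it was not known whether (3) survives (see Table 1). We prove that it does, with no regularity assumption on $g$.

| | penalty | discontinuous $T$ | constant in (3) |
|---|---|---|---|
| [3] | convex constraint | no | not explicit |
| [4] | convex | no | $6.05\times10^{-6}$ |
| [9] | convex constraint, or Lipschitz $T$ | no | about $10^{-3}$ for constraints |
| This paper | any, bounded below | yes | $1/64$ |

*Table 1: Approximate admissibility of (2) on a convex parameter set.*

### 1.1 Contributions

**(1)** We prove a drift inequality that compares the risk of any proximal map with the risk of any competitor along an explicit Markov chain (Theorem 1 in Section 2). **(2)** We deduce (3) with any $c<1/64$ for every penalty that is bounded below (Theorem 2 in Section 3). The parameter $\theta$ lies on a segment between two values of $T$, one prior works against all competitors, and inexact minimization is allowed at an additive cost. **(3)** We show that the constant cannot exceed $5/14$, and that the result fails for general monotone estimators (Propositions 1 and 2). **(4)** We extend the theorem to independent responses and Lipschitz losses (Theorem 3), and we apply it to model selection and variational inference (Section 5).

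### 1.2 Notations and definitions

Estimators are Borel maps into $\mathbb R^d$. We write $P_\theta$ for the law of $Y$, $\mathsf{KL}$ for the Kullback–Leibler divergence and $\mathsf I$ for mutual information. For a law $\mu$ and a Markov kernel $\mathsf K$, we set $\mu(f)=\int f\,d\mu$ and $\mathsf Kf(\theta)=\int f(t)\,\mathsf K(\theta,dt)$.

A *prior on a set* $S$ is the law of a random vector with values in $S$. Its *Bayes risk* is $\mathsf B(\mu)=\inf_\delta\mu(R_\delta)$. The *admissibility constant* $\mathsf c(T,\Theta)$ is the supremum of the $c$ for which (3) holds. For $a\in(0,1)$, we put
$$\mathcal S_a=\{(1-a)x+ax':\ x,x'\text{ in the image of }T\}.$$

## 2 A drift inequality for the proximal chain

This section contains the estimate on which Section 3 rests. The Moreau envelope of $g$ and its Gaussian average are
$$U(y)=\inf_x\ \tfrac12\|y-x\|^2+g(x),\qquad H(\theta)=\mathbb E\,U(\theta+Z).$$
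Thus $H(\theta)$ is the expected optimal training objective when the true parameter is $\theta$.

**Assumption 1.**

(i) The function $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is bounded below and finite at some point.

(ii) The map $T$ is Borel, and there is $\varepsilon\ge0$ such that $\frac12\|y-T(y)\|^2+g(T(y))\le U(y)+\varepsilon$ for all $y$.

Assumption 1(i) cannot be dropped, even for convex $g$. The penalty $\langle b,x\rangle$ gives $T(y)=y-b$, whose risk is $d+\|b\|^2$ everywhere, while the identity has risk $d$. A condition of this kind is implicit in [4, equation (3.6)]. In Assumption 1(ii), $\varepsilon$ is the optimization error, and ties may be broken in any measurable way.

For $a\in(0,1)$, consider the Markov chain
$$\theta_{k+1}=(1-a)\,T(Y_k)+a\,T(Y_k'),\tag{4}$$
where, given the past, $Y_k$ and $Y_k'$ are independent with law $P_{\theta_k}$. We call its kernel $\mathsf K_a$. Each step fits the estimator on two synthetic data sets and averages the two fits with unequal weights.

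The next lemma explains the role of the small weight.

**Lemma 1.** *Let $(P_\theta)_{\theta\in\Omega}$ be laws on a Polish space, indexed by a closed convex set $\Omega\subset\mathbb R^d$, such that*
$$\mathsf{KL}(P_\theta\,|\,P_{\theta'})\le\kappa\|\theta-\theta'\|^2.\tag{5}$$
*Let $T$ be an estimator with values in $\Omega$ and finite risk. For each $\theta\in\Omega$, there is a pair $(Y,\vartheta)$ with $Y\sim P_\theta$ and $\vartheta\sim\mathsf K_a(\theta,\cdot)$ such that, for every estimator $\delta$,*
$$\mathsf I(Y;\vartheta)\le\kappa a^2R_T(\theta),\tag{6}$$
$$\mathbb E\|\vartheta-T(Y)\|^2\le2a^2R_T(\theta)+\frac{2(1-a)}{a^2}\,\mathsf K_aR_\delta(\theta).\tag{7}$$

Lemma 1 is proved in Appendix B.1. Model (1) satisfies (5) with $\Omega=\mathbb R^d$ and $\kappa=1/2$. The lemma says that if some competitor does well at the next state, then this state can be generated close to the fit $T(Y)$ while carrying little information about $Y$.

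**Theorem 1.** *In model (1), under Assumption 1, for every $\theta\in\mathbb R^d$ and every estimator $\delta$,*
$$\mathsf K_{1/4}H(\theta)-H(\theta)\le-\tfrac3{16}R_T(\theta)+12\,\mathsf K_{1/4}R_\delta(\theta)+\varepsilon.\tag{8}$$

The proof is in Appendix B.2. The constants depend neither on $d$ nor on $g$. By (8), a competitor that is much better than $T$ forces $H$ to decrease along the chain. Since $H\ge\inf g$, the total decrease is limited.

*Sketch of the proof of Theorem 1.* Take $(Y,\vartheta)$ from Lemma 1. By (6) and Talagrand's transport inequality, a small change of the noise $Y-\theta$ gives a standard Gaussian vector $G$ independent of $\vartheta$. Then $\vartheta+G$ is a valid data set for the parameter $\vartheta$. We bound its optimal objective by plugging in the old fit $T(Y)$, and we conclude with (7).

## 3 Approximate admissibility for non-convex penalties

Summing (8) along the chain gives the main result.

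**Theorem 2.** *In model (1), under Assumption 1, let $0<c<1/64$. There is a prior $\mu$ on $\mathcal S_{1/4}$ with $\mu(R_T)<\infty$ and*
$$\mathsf B(\mu)\ge c\,\mu(R_T)-\frac{\varepsilon}{12}.$$
*In particular, for every estimator $\delta$ there is $\theta\in\mathcal S_{1/4}$ with $R_\delta(\theta)\ge c\,R_T(\theta)-\varepsilon/12$.*

Theorem 2 is proved in Appendix C.1. The two estimators see the same data at the same noise level. A term of order $\varepsilon$ is necessary, as shown by $g=0$ and $T(y)=y+b$ with $\|b\|^2=2\varepsilon$.

*Sketch of the proof of Theorem 2.* The prior is the average of the laws of $\theta_1,\dots,\theta_N$. The left side of (8) telescopes and leaves a term that does not grow with $N$. This term is negligible because the accumulated risk of $T$ diverges, unless $T$ is almost everywhere constant. The chain need not have an invariant law.

**Corollary 1.** *Under Assumption 1 with $\varepsilon=0$, every convex set $\Theta$ containing the image of $T$ satisfies*
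$$\mathsf c(T,\Theta)\ge\frac1{64},\qquad\inf_{\Theta}R_T\le64\,\inf_\delta\sup_\Theta R_\delta.$$

This follows from Theorem 2 because $\mathcal S_{1/4}\subset\Theta$. It extends the theorems of [3, 4] to all penalties that are bounded below, with a larger constant.

**Gradients of convex functions.** On a bounded set, the hypothesis can be stated without a penalty.

**Corollary 2.** *Let $\Theta$ be bounded and convex, and let $\phi:\mathbb R^d\to\mathbb R$ be convex. Every estimator with $T(y)\in\partial\phi(y)\cap\Theta$ for all $y$ satisfies $\mathsf c(T,\Theta)\ge1/64$.*

To see this, let $\phi^*$ be the convex conjugate, and put $g=\phi^*-\frac12\|\cdot\|^2$ on $\Theta$ and $g=+\infty$ elsewhere. The point $T(y)$ maximizes $\langle y,x\rangle-\phi^*(x)$, so it solves (2). Moreover, $g$ is bounded below because $\phi^*\ge-\phi(0)$.

On a compact convex set, every admissible estimator agrees almost everywhere with a posterior mean [17], which is the gradient of a convex function. Corollary 2 shows that this classical necessary condition is also sufficient, up to a constant.

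**Limits of the result.** For convex penalties, the upper bound on the universal constant given in [4] is $1/2$. Non-convex penalties can fall strictly below that value.

**Proposition 1.** *For every $c>5/14$, there are a dimension $d$ and a compact convex set $\Theta\subset\mathbb R^d$ with the following property. If $g=-\frac12\|\cdot\|^2$ on $\Theta$ and $g=+\infty$ elsewhere, then the estimator (2) has $\mathsf c(T,\Theta)<c$.*

Gradients of convex functions are monotone, meaning that $\langle T(y)-T(y'),y-y'\rangle\ge0$. This weaker property does not suffice in Corollary 2.

**Proposition 2.** *For every $c>0$, there are a disc $\Theta\subset\mathbb R^2$ and a monotone estimator $T$ with values in $\Theta$ such that $\mathsf c(T,\Theta)<c$.*

The two propositions are proved in Appendices C.2 and C.3.

**Other responses and other losses.** Lemma 1 does not use Gaussian noise. Let $J$ be a compact interval and let $(p_u)_{u\in J}$ be laws on a closed set $\mathcal Y\subset\mathbb R$. For $\theta\in J^d$, we now observe $Y\sim P_\theta=\bigotimes_ip_{\theta_i}$. For a Borel loss $\ell:J\times\mathcal Y\to\mathbb R$, consider a Borel map
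$$T(y)\in\operatorname*{arg\,min}_{x\in J^d}\ \sum_{i=1}^d\ell(x_i,y_i)+g(x).\tag{9}$$
Risks are still measured in squared Euclidean distance.

**Assumption 2.** There are $L,\alpha,\beta>0$ such that, for all $u,v\in J$ and $y\in\mathcal Y$:

(i) $|\ell(u,y)-\ell(v,y)|\le L|u-v|$.

(ii) $\int[\ell(v,y)-\ell(u,y)]\,p_u(dy)\ge\alpha(u-v)^2$.

(iii) $p_u\ll p_v$ and $\int\frac{dp_u}{dp_v}\,dp_u\le e^{\beta^2(u-v)^2}$.

Logistic regression with logits in $[-B,B]$ satisfies Assumption 2 with $L=1$, $\alpha=e^{-B}/8$ and $\beta=1/2$. Indeed, with $A(u)=\log(1+e^u)$, the loss is $A(u)-uy$ and the integral in (iii) equals $e^{A(2u-v)-2A(u)+A(v)}$. We have $A''\le1/4$ on $\mathbb R$ and $A''\ge e^{-B}/4$ on $[-B,B]$.

**Theorem 3.** *Under Assumption 2, let $g:J^d\to\mathbb R\cup\{+\infty\}$ be bounded below and finite at some point, and let $T$ satisfy (9). Put $\Lambda=\max(1,L\beta/\alpha)$ and $a=1/(32\Lambda)$. For every $0<c<2^{-19}\Lambda^{-4}$, there is a prior $\mu$ on $\mathcal S_a$ with $\mathsf B(\mu)\ge c\,\mu(R_T)$.*

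Theorem 3 is proved in Appendix C.4, with Marton's coupling in place of Talagrand's inequality. The constant is again independent of $d$ and $g$.

## 4 Related Works

The closest results are [3, 4, 9]. Two ingredients of our proof already appear in [3]: a prior obtained by solving an optimization problem on Gaussian noise, and a second draw from the posterior. There, and in [4], the prior is supported near one extremal point, and Lipschitz continuity controls the risk of $T$ on its support. In [9], the base point comes from Brouwer's theorem. We iterate the construction instead, so the risk of $T$ is controlled on average along the chain. Links between admissibility and Markov processes go back to Brown [2] and Eaton [6].

The chain (4) adds noise and then applies a proximal map, as proximal Langevin samplers do. We follow it at the points where the proximal map is applied, with the Moreau envelope as potential. Renaud, De Bortoli, Leclaire and Papadakis [11] use this technique for weakly convex penalties. Davis and Drusvyatskiy [5] use the Moreau envelope as a Lyapunov function in stochastic optimization.

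Zadik [19] relates the risk of maximum likelihood to Bayes risks after integrating over the signal-to-noise ratio, and [20] makes a related comparison for an optimal transport estimator. Property (3) concerns a single noise level. The control of selection bias by mutual information, used in Appendix C.4, is due to Russo and Zou [12] and Xu and Raginsky [18]. Segments between two members of a non-convex class also appear in Audibert's star algorithm [1], where they define the estimator rather than the hard parameter.

## 5 Application to model selection and variational inference

**Sparse, low-rank and neural models.** Let $\mathbf X$ be any design matrix, and let $T$ be best subset selection of size $k$, that is, least squares over $\{\mathbf Xb:\|b\|_0\le k\}$. The convex hull of this class is the whole column space, but every point of $\mathcal S_{1/4}$ has a $2k$-sparse representation. By Theorem 2, no method has prediction risk below $R_T/65$ at all $2k$-sparse signals. No condition on $\mathbf X$ is needed.

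The same statement holds for the rank-$r$ truncated singular value decomposition on matrices of rank at most $2r$. Up to the term $\varepsilon/12$, it also holds for two-layer networks of width $m$ with any non-negative regularizer, on targets of width $2m$.

**Tempered, variational and empirical Bayes.** Let $\Theta$ be closed and convex, and let $\tau>0$. Let $\mathcal Q$ be a non-empty set of pairs $(q,\pi)$ of laws on $\Theta$, where $q$ has a finite second moment and $\mathsf{KL}(q|\pi)<\infty$. Suppose that the estimator $T(y)$ is the mean of $q$ for a pair that minimizes
$$\int\tfrac12\|y-x\|^2q(dx)+\tau\,\mathsf{KL}(q\,|\,\pi)$$
over $\mathcal Q$. The bias–variance decomposition shows that $T$ solves (2) with
$$g(x)=\inf\Big\{\tfrac12\operatorname{tr}\operatorname{Cov}(q)+\tau\,\mathsf{KL}(q|\pi):(q,\pi)\in\mathcal Q,\ q\text{ has mean }x\Big\}\ge0.$$
For ordinary posterior means, such a representation is due to Gribonval [7]; see also [8].

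Corollary 1 therefore gives $\mathsf c(T,\Theta)\ge1/64$ for exponential weights at any temperature, for mean-field variational Bayes, and for empirical Bayes by maximum marginal likelihood. The priors $\pi$ may be arbitrarily misspecified.

## 6 Conclusion

Penalized least squares is admissible up to a universal constant on convex parameter sets, for every penalty that is bounded below (Theorem 2). The proof rests on one drift inequality (Theorem 1), and it carries over to Lipschitz losses (Theorem 3).

The results have three limitations. First, the best constant is only located in $[1/64,5/14]$, and we do not determine the best constant for convex penalties, asked for in [3, 4]. Second, the theorems concern near-global minimizers and say nothing about poor local minima. Third, (3) is a minimal requirement: it excludes a large uniform improvement, but it does not imply minimax optimality.

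# Appendix

Appendix A states the classical inequalities that we use. Appendix B proves the results of Section 2, and Appendix C proves those of Section 3.

## A Technical lemmas

**Lemma 2** (Talagrand [14]). *Every law $Q$ on $\mathbb R^d$ has a coupling $Z\sim Q$, $G\sim\mathcal N(0,I_d)$ with*
$$\mathbb E\|Z-G\|^2\le2\,\mathsf{KL}(Q\,|\,\mathcal N(0,I_d)).$$

If $Q$ depends measurably on a parameter, the coupling can be chosen measurably [16, Corollary 5.22].

**Lemma 3** (Marton [10]; see also [13]). *Let $P$ be a product law on $\mathbb R^d$ and let $Q$ be any law. There is a coupling $Y\sim Q$, $Y'\sim P$ with*
$$\mathbb E\sum_i\mathbb P(Y_i\ne Y_i'\mid Y)^2\le2\,\mathsf{KL}(Q\,|\,P).$$

We also use data processing, Pinsker's inequality and the following standard facts.

- The Donsker–Varadhan inequality states that $Q(f)\le\mathsf{KL}(Q|P)+\log P(e^f)$.
- We have $\mathsf I(A;B)=\mathbb E\,\mathsf{KL}(\mathrm{law}(A|B)\,|\,\mathrm{law}(A))$.
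- For every kernel $Q_C$, we have $\mathsf I(A;B\mid C)\le\mathbb E\,\mathsf{KL}(\mathrm{law}(B|A,C)\,|\,Q_C)$.

## B Proofs of Section 2

### B.1 Proof of Lemma 1

**Construction.** Let $Y\sim P_\theta$ and $X=T(Y)$. Put $\bar x=\mathbb EX\in\Omega$ and $V=\mathbb E\|X-\bar x\|^2$, so that $V\le R_T(\theta)$. Let $X_1,X_2$ be copies of $X$ such that $Y,X_1,X_2$ are independent.

Given these three variables, draw $\tilde Y\sim P_{(1-a)X_1+aX}$ and set $O=(X_1,\tilde Y)$. Given all the previous variables, draw $X'$ from the conditional law of $X$ given $O$. Finally, define
$$\vartheta=(1-a)X'+aX_2,\qquad M=\mathbb E\|X-\mathbb E[X|O]\|^2.$$
The vector $X'$ has the law of $X$, and $X_2$ is independent of $(Y,O,X')$. Hence $\vartheta\sim\mathsf K_a(\theta,\cdot)$.

**Information bound.** The variables $Y\to O\to\vartheta$ form a Markov chain, and $X_1$ is independent of $Y$. By (5),
$$\mathsf I(Y;\vartheta)\le\mathsf I(Y;\tilde Y\mid X_1)\le\mathbb E\,\mathsf{KL}\big(P_{(1-a)X_1+aX}\,\big|\,P_{(1-a)X_1+a\bar x}\big)\le\kappa a^2V.$$
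This proves (6).

**Distance bound.** Given $O$, the vectors $X$ and $X'$ are independent with the same law. Therefore
$$\mathbb E\langle X-\bar x,X'-\bar x\rangle=\mathbb E\|\mathbb E[X|O]-\bar x\|^2=V-M.$$
Expanding the square gives
$$\mathbb E\|\vartheta-X\|^2=\big((1-a)^2+a^2+1\big)V-2(1-a)(V-M)=2a^2V+2(1-a)M.$$

The vector $(1-a)X_1+aX$ also has law $\mathsf K_a(\theta,\cdot)$, and $\tilde Y$ is an observation at this parameter. Thus
$$\mathsf K_aR_\delta(\theta)=a^2\,\mathbb E\Big\|\frac{\delta(\tilde Y)-(1-a)X_1}{a}-X\Big\|^2\ge a^2M,$$
because the fraction is a function of $O$. The last two displays give (7). ∎

### B.2 Proof of Theorem 1

**Integrability.** Fix $x_*$ with $g(x_*)<\infty$. Then
$$\inf g\le U(y)\le\tfrac12\|y-x_*\|^2+g(x_*).$$
The function $\frac12\|y\|^2-U(y)$ is a real-valued supremum of affine functions, so $U$ is continuous. Assumption 1 gives $\frac12\|y-T(y)\|^2\le U(y)+\varepsilon-\inf g$. Hence, for some constant $C$,
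$$\|T(y)\|\le C(1+\|y\|),\qquad|H(\theta)|+R_T(\theta)\le C(1+\|\theta\|^2).\tag{10}$$

**Comparison of two data sets.** Using $T(y)$ as a candidate in the definition of $U(y')$, we get for all $y,y'$
$$U(y')\le U(y)+\varepsilon+\tfrac12\|y'-T(y)\|^2-\tfrac12\|y-T(y)\|^2.\tag{11}$$

**Decoupling the noise.** Take $(Y,\vartheta)$ from Lemma 1, with $\kappa=1/2$. Write $Z=Y-\theta$, $X=T(Y)$ and $R=R_T(\theta)$.

Apply Lemma 2 to the conditional law of $Z$ given $\vartheta$. This gives a vector $G$ that is standard Gaussian conditionally on $\vartheta$, and hence independent of $\vartheta$. By (6),
$$\mathbb E\|Z-G\|^2\le2\,\mathsf I(Y;\vartheta)\le a^2R.\tag{12}$$

**The drift.** By independence, $\mathsf K_aH(\theta)=\mathbb E\,U(\vartheta+G)$. Apply (11) with $y=\theta+Z$ and $y'=\vartheta+G$. Since $\mathbb E\|G\|^2=\mathbb E\|Z\|^2$ and $\mathbb E\langle G,\vartheta-\theta\rangle=0$, we obtain
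$$\begin{aligned}\mathsf K_aH(\theta)-H(\theta)&\le\varepsilon+\tfrac12\mathbb E\|G+\vartheta-X\|^2-\tfrac12\mathbb E\|Z+\theta-X\|^2\\&=\varepsilon+\tfrac12\mathbb E\|\vartheta-X\|^2-\tfrac12R+\mathbb E\langle Z-G,X-\theta\rangle.\end{aligned}$$
By (12) and the Cauchy–Schwarz inequality, the last term is at most $aR$. With (7), this gives
$$\mathsf K_aH(\theta)-H(\theta)\le\varepsilon-\big(\tfrac12-a-a^2\big)R+\frac{1-a}{a^2}\,\mathsf K_aR_\delta(\theta).$$
The choice $a=1/4$ yields (8). ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 2

The following lemma turns a drift inequality into a prior. It also serves for Theorem 3.

**Lemma 4.** *In the setting of Lemma 1, suppose that some estimator has bounded risk on $\Omega$. Start the chain (4) at a point $\theta_0$ of the image of $T$. Let $H:\Omega\to\mathbb R$ be Borel and bounded below, and suppose that $\mathbb EH(\theta_k)$ and $\mathbb ER_T(\theta_k)$ are finite for all $k$. Suppose also that, for some $c_1,c_2>0$ and $\varepsilon\ge0$,*
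$$\mathsf K_aH-H\le-c_1R_T+c_2\,\mathsf K_aR_\delta+\varepsilon\quad\text{on }\Omega,\text{ for every }\delta.$$
*Then for each $0<c<c_1/c_2$, there is a prior $\mu$ on $\mathcal S_a$ with $\mu(R_T)<\infty$ and $\mathsf B(\mu)\ge c\,\mu(R_T)-\varepsilon/c_2$.*

*Proof.* Let $\mu_N$ be the average of the laws of $\theta_1,\dots,\theta_N$. It is a prior on $\mathcal S_a$. Put
$$S_N=\sum_{k=0}^{N-1}\mathbb ER_T(\theta_k),\qquad A=H(\theta_0)-\inf H.$$
Take expectations of the drift inequality at $\theta_0,\dots,\theta_{N-1}$, sum, and minimize over $\delta$. This gives
$$c_1S_N\le c_2N\,\mathsf B(\mu_N)+A+N\varepsilon.\tag{13}$$

*Case 1: $S_N\to\infty$.* Since some estimator has bounded risk, (13) gives $S_N=O(N)$. Hence $\limsup_N S_N/S_{N+1}=1$, for otherwise $S_N$ would grow geometrically. We can therefore choose $N$ with
$$c_1S_N-A\ge c\,c_2S_{N+1}.$$
As $N\mu_N(R_T)\le S_{N+1}$, inequality (13) shows that $\mu=\mu_N$ works.

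*Case 2: $S_N$ is bounded.* By convexity of the squared norm, $\mathbb E\|\theta_{k+1}-\theta_k\|^2\le\mathbb ER_T(\theta_k)$. So, almost surely, $R_T(\theta_k)\to0$ and $\theta_{k+1}-\theta_k\to0$. Fix one such trajectory. We first show that it is bounded.

Let $\eta=\frac14(2\kappa)^{-1/2}$, and suppose that $\|\theta-\theta'\|\le4\eta$. By (5) and Pinsker's inequality, the measure $\min(P_\theta,P_{\theta'})$ has mass at least $1/2$. As in Le Cam's two-point method [15], we integrate the inequality $\|T-\theta\|^2+\|T-\theta'\|^2\ge\frac12\|\theta-\theta'\|^2$ against this measure. We get
$$\|\theta-\theta'\|^2\le4\big(R_T(\theta)+R_T(\theta')\big).\tag{14}$$

Choose $k_0$ such that $R_T(\theta_k)\le\eta^2$ and $\|\theta_{k+1}-\theta_k\|\le\eta$ for all $k\ge k_0$. If $\|\theta_k-\theta_{k_0}\|\le3\eta$, then $\|\theta_{k+1}-\theta_{k_0}\|\le4\eta$, and (14) improves this to $\sqrt8\,\eta\le3\eta$. By induction, the trajectory is bounded.

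Let $\theta_*\in\Omega$ be a limit point. By Pinsker's inequality again,
$$\int\min(1,\|T-\theta_*\|^2)\,dP_{\theta_*}\le\sqrt{\kappa/2}\,\|\theta_k-\theta_*\|+2R_T(\theta_k)+2\|\theta_k-\theta_*\|^2.$$
The right side tends to $0$ along a subsequence. Thus $T=\theta_*$ holds $P_{\theta_*}$-almost surely. It follows that $\theta_*\in\mathcal S_a$ and $R_T(\theta_*)=0$, so the Dirac mass at $\theta_*$ works. ∎

We now prove Theorem 2. The identity has risk $d$, and $H\ge\inf g$. By (10) and induction, each $\theta_k$ has a finite second moment, so $\mathbb EH(\theta_k)$ and $\mathbb ER_T(\theta_k)$ are finite. By Theorem 1, Lemma 4 applies with $c_1=3/16$ and $c_2=12$, and $c_1/c_2=1/64$.

For the last claim, suppose that $R_\delta<cR_T-\varepsilon/12$ on all of $\mathcal S_{1/4}$. Integrating against $\mu$ then contradicts the bound on $\mathsf B(\mu)$. ∎

### C.2 Proof of Proposition 1

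**The set.** Fix $\eta\in(0,1/10)$ and large integers $n,m$. Put
$$t=\sqrt{2\log n},\qquad\lambda=\tfrac32(1-\eta)t,\qquad s^2=\tfrac52\lambda^2,\qquad r^2=\lambda^2+s^2=\tfrac72\lambda^2.$$
Let $d=n(m+1)$, and write vectors as $(y_i,\tilde y_i)_{i\le n}$ with $y_i\in\mathbb R$ and $\tilde y_i\in\mathbb R^m$. The set
$$\Theta=\Big\{(\lambda w_i,u_i)_{i\le n}:\ w_i\ge0,\ \sum_iw_i=1,\ \|u_i\|\le sw_i\Big\}$$
is compact and convex.

**Risk of $T$.** With the given penalty, $T(y)$ maximizes $\langle y,x\rangle$ over $\Theta$. Almost surely, $T(Y)$ is supported on the single block $\hat\imath$ that maximizes $\lambda Y_i+s\|\tilde Y_i\|$, where it equals $(\lambda,s\tilde Y_{\hat\imath}/\|\tilde Y_{\hat\imath}\|)$. Hence $\|T(Y)\|=r$ and $\langle T(Y),\theta\rangle\le r^2w_{\hat\imath}$, so
$$R_T(\theta)\ge r^2+\|\theta\|^2-2r^2\max_iP_\theta(\hat\imath=i).$$

Set $G_i=\lambda Z_i+s(\|u_i+\tilde Z_i\|-\sqrt m)$. The event $\hat\imath=i$ implies $G_i+\lambda^2\ge\max_{j\ne i}G_j$. We have
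$$\|u_i+\tilde Z_i\|-\sqrt m=\frac{\|\tilde Z_i\|^2-m+2\langle u_i,\tilde Z_i\rangle+\|u_i\|^2}{\|u_i+\tilde Z_i\|+\sqrt m}.$$
For fixed $n$ and $m\to\infty$, this converges in law to $\mathcal N(0,1/2)$ along any sequence with $\|u_i\|\le s$. Since $\lambda^2+s^2/2=\frac94\lambda^2$, the vector $(G_i)$ converges in law to $\frac32\lambda(\xi_i)$, where the $\xi_i$ are independent standard Gaussians. By the portmanteau theorem,
$$\limsup_{m\to\infty}\ \sup_{\theta\in\Theta}\max_iP_\theta(\hat\imath=i)\le\mathbb P\Big(\xi_1+(1-\eta)t\ge\max_{2\le j\le n}\xi_j\Big).$$
The right side tends to $0$ as $n\to\infty$, because $\max_j\xi_j/t\to1$ in probability. Taking $n$ large and then $m$ large, we obtain
$$R_T(\theta)\ge(1-\eta)(r^2+\|\theta\|^2)\quad\text{on }\Theta.\tag{15}$$

**Risk of a competitor.** Let $h=(1+2\eta)t$, and define $\delta(y)=(y_i\mathbf 1\{y_i>h\},0)_{i\le n}$. Writing $v_i=\lambda w_i$, its risk on the $i$-th scalar coordinate is
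$$v_i^2\,\mathbb P(Y_i\le h)+\mathbb E\big[Z_i^2\mathbf 1\{Z_i>h-v_i\}\big].$$

Over the indices with $v_i\le\eta t$, the second terms sum to at most $n\,\mathbb E[\xi_1^2\mathbf 1\{\xi_1>(1+\eta)t\}]$, which tends to $0$. There are at most $2/\eta$ other indices, and each has a second term at most $1$.

The first term is always at most $v_i^2$. It is at most $\lambda^2e^{-\eta^2t^2/2}$ when $w_i>\omega$, where
$$\omega=\frac{(1+3\eta)t}{\lambda}=\frac23\cdot\frac{1+3\eta}{1-\eta}\in\Big(\frac23,1\Big).$$
At most one index has $w_i>\omega$. With $w=\max_iw_i$, for $n$ large and every $m$, we get
$$R_\delta(\theta)\le\|\theta\|^2-\tfrac27r^2w^2\,\mathbf 1\{w>\omega\}+\eta r^2\quad\text{on }\Theta.\tag{16}$$

**Comparison.** Let $q(w)=w^2+(1-w)^2$. We have $\|\theta\|^2\le r^2\sum_iw_i^2$. This sum is at most $q(w)$, and it is at most $1/2$ when $w\le1/2$.

If $w\le\omega$, it follows that
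$$\frac{\|\theta\|^2}{r^2+\|\theta\|^2}\le\frac{q(\omega)}{1+q(\omega)}.$$
If $w>\omega$, then
$$\frac{\|\theta\|^2-\frac27r^2w^2}{r^2+\|\theta\|^2}\le\frac{q(w)-\frac27w^2}{1+q(w)}\le\frac5{14},$$
where the last inequality is equivalent to $(7w-2)(w-1)\le0$.

Since $q(\omega)\ge q(2/3)=5/9$, the bounds (15) and (16) give
$$\sup_\Theta\frac{R_\delta}{R_T}\le\frac1{1-\eta}\Big(\frac{q(\omega)}{1+q(\omega)}+\eta\Big).$$
The right side tends to $5/14$ as $\eta\to0$. ∎

### C.3 Proof of Proposition 2

Identify $\mathbb R^2$ with $\mathbb C$. For $b>2$, let $\Theta$ be the centered disc of radius $b^2$, and define
$$\nu(y)=\sqrt{\max\big(0,\ |y|^2b^{-4}-b^{-2}\big)},\qquad T(y)=\frac{y}{\nu(y)-\mathrm i/b}.$$
If $|y|\le b$, then $\nu(y)=0$ and $T(y)=\mathrm iby$. Otherwise $|T(y)|=b^2$. In both cases $T(y)\in\Theta$.

Let $x=T(y)$ and $x'=T(y')$. Multiplication by $\mathrm i$ is skew-symmetric, so
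$$\langle y-y',x-x'\rangle=\nu(y)\langle x,x-x'\rangle+\nu(y')\langle x',x'-x\rangle\ge0.$$
Each term is non-negative because $\nu(y)>0$ only when $x$ is on the boundary of $\Theta$. Thus $T$ is monotone.

Next, $|y-T(y)|=|\nu(y)-1-\mathrm i/b|\,|T(y)|$. This is at least $b|y|$ when $|y|\le b$, and at least $b$ otherwise. The density of $Y$ is at most $1/(2\pi)$, so $P_\theta(|Y|\ge1)\ge1/2$. By the triangle inequality in $L^2$,
$$\sqrt{R_T(\theta)}\ge b/\sqrt2-\sqrt2\quad\text{for every }\theta.$$
The identity has risk $2$, so $\mathsf c(T,\Theta)\to0$ as $b\to\infty$. ∎

### C.4 Proof of Theorem 3

**Setting.** Subtracting a function of $y$ from $\ell$ changes neither $T$ nor Assumption 2. We may therefore assume that $\ell(u_0,\cdot)=0$ for some $u_0\in J$, so that $\ell$ is bounded. Put
$$\mathcal L(x,y)=\sum_i\ell(x_i,y_i),\qquad U(y)=\inf_x\mathcal L(x,y)+g(x),\qquad H(\theta)=\int[U(y)-\mathcal L(\theta,y)]\,P_\theta(dy).$$
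The infimum can be taken over a countable dense subset of the epigraph of $g$, so $U$ is Borel. The functions $U$, $H$ and $R_T$ are bounded. By Assumption 2(iii) and Jensen's inequality, (5) holds on $\Omega=J^d$ with $\kappa=\beta^2$.

Fix $\theta$ and $\delta$, and take $(Y,\vartheta)$ from Lemma 1. Let $Q_t$ be the law of $Y$ given $\vartheta=t$. Write
$$R=R_T(\theta),\qquad\rho=\mathsf K_aR_\delta(\theta),\qquad D=\mathbb E\|\vartheta-\theta\|^2,\qquad E=\mathbb E\|\vartheta-T(Y)\|^2.$$
We may assume that $\rho<\infty$. The vector $\vartheta$ has the same mean as $T(Y)$, and its variance is that of $T(Y)$ times $(1-a)^2+a^2$. Hence $R/2\le D\le R$.

**Moving the data to the new parameter.** Fix $t$, and couple $Y\sim Q_t$ with $Y'\sim P_t$ as in Lemma 3. With $X=T(Y)$, we have $U(Y')\le U(Y)+\mathcal L(X,Y')-\mathcal L(X,Y)$. By Assumption 2(i),
$$U(Y')-\mathcal L(t,Y')\le U(Y)-\mathcal L(t,Y)+2L\sum_i|X_i-t_i|\,\mathbf 1\{Y_i\ne Y_i'\}.$$
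Condition on $Y$, take expectations, and apply the Cauchy–Schwarz inequality. This gives
$$H(t)\le Q_t\big(U-\mathcal L(t,\cdot)\big)+2L\sqrt{2\,\mathsf{KL}(Q_t|P_t)\;Q_t(\|T-t\|^2)}.\tag{17}$$

By the Donsker–Varadhan inequality and Assumption 2(iii),
$$\mathsf{KL}(Q_t|P_t)=\mathsf{KL}(Q_t|P_\theta)+Q_t\Big(\log\frac{dP_\theta}{dP_t}\Big)\le2\,\mathsf{KL}(Q_t|P_\theta)+\beta^2\|t-\theta\|^2.$$
By (6), the mean of the right side over $t=\vartheta$ is at most $2\beta^2a^2R+\beta^2D\le2\beta^2R$. Averaging (17) and using the Cauchy–Schwarz inequality again, we obtain
$$\mathsf K_aH(\theta)-H(\theta)\le-\mathbb E[\mathcal L(\vartheta,Y)-\mathcal L(\theta,Y)]+4L\beta\sqrt{RE}.\tag{18}$$

**Loss of the new parameter on the old data.** Let $f_t=\mathcal L(t,\cdot)-\mathcal L(\theta,\cdot)$. By Assumption 2(ii), $P_\theta(f_t)\ge\alpha\|t-\theta\|^2$. By Hoeffding's lemma, $f_t$ is sub-Gaussian under $P_\theta$ with variance proxy $L^2\|t-\theta\|^2$. Apply the Donsker–Varadhan inequality to $-sf_t$ and optimize over $s>0$. This yields
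$$Q_t(f_t)\ge\alpha\|t-\theta\|^2-L\|t-\theta\|\sqrt{2\,\mathsf{KL}(Q_t|P_\theta)}.$$
Averaging and using (6), we get
$$\mathbb E[\mathcal L(\vartheta,Y)-\mathcal L(\theta,Y)]\ge\alpha D-L\sqrt{2D\,\mathsf I(Y;\vartheta)}\ge\frac\alpha2R-\sqrt2\,L\beta aR.\tag{19}$$

**The drift.** By (7), $\sqrt E\le\sqrt2\,a\sqrt R+\sqrt{2\rho}/a$. Combining this with (18), (19) and $L\beta\le\alpha\Lambda$ gives
$$\frac{\mathsf K_aH(\theta)-H(\theta)}{\alpha}\le-\Big(\frac12-5\sqrt2\,\Lambda a\Big)R+\frac{4\sqrt2\,\Lambda}{a}\sqrt{R\rho}.$$
For $a=1/(32\Lambda)$, we have $5\sqrt2\,\Lambda a\le1/4$. By the inequality $xy\le x^2/8+2y^2$, the last term is at most $R/8+2^{16}\Lambda^4\rho$. Hence
$$\mathsf K_aH-H\le-\frac\alpha8R_T+2^{16}\alpha\Lambda^4\,\mathsf K_aR_\delta.$$
Lemma 4 applies with $\varepsilon=0$ and $c_1/c_2=2^{-19}\Lambda^{-4}$, which proves the theorem. ∎
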